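# Forecasting Public Sentiments from Polls Alone: Mean Field Games with Unknown Time-Independent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing convergence theory for forecasts via the Mean Field Games system requires the coefficients and the initial value function of the agents. Neither is observed. We prove that neither is needed when the coefficients do not depend on time. For the quadratic system with constant diffusion and drift coefficients and a bounded interaction kernel, an explicit linear formula forecasts any poll from $O(\ln(1/\delta))$ of its own past values, measured with error $\delta$. The formula uses only the domain and a bound on the coefficients. No a priori bound on the solution is assumed. In one dimension, if the coefficient bound is sufficiently large, the minimax error for the share of positive sentiments at lead time $t$ lies between $c\delta^{Ce^{-ct}}$ and $C\delta^{ce^{-Ct}}$. The lower estimate holds even if the entire past of the density and of the value function is given with error $\delta$. It rests on an exact realization of every analytic flow on a torus by equilibria of a one-dimensional game. Also in one dimension, past densities give Lipschitz accurate forecasts at all dates except for a number of dates bounded independently of the duration of the game.

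## 1. Introduction

The theory of Mean Field Games (MFGs), founded by Lasry and Lions [14] and by Huang, Malhamé and Caines [9], describes large populations of rational agents. Klibanov, McGoff and Truong [12] proposed to forecast public sentiments with the MFG system

$$
\begin{aligned}
&u_t+\beta\Delta u-r|\nabla u|^2/2+\int_\Omega K(x,y)m(y,t)\,dy=0,\\
&m_t-\beta\Delta m-\operatorname{div}(rm\nabla u)=0 .
\end{aligned}\tag{1.1}
$$

Here $m(x,t)$ is the density of agents with sentiment $x$, and $u$ is their value function. They constructed a convexification method whose inputs are the coefficients, the functions $u(x,0)$ and $m(x,0)$, and a bound on a high Sobolev norm of the solution. Uniqueness and Hölder stability for such data are known from [2, 11].

Three obstacles separate this theory from an actual forecast:

1. A survey does not measure the value function.
2. The coefficients $\beta,r,K$ are unknown.
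3. A bound on the future solution cannot be checked.

In the subsequent study [3] of COVID-19 data, the missing parameters were calibrated using the outcomes that were to be predicted. The authors of [3] stress that this is not yet a predictive test. They single out the identification of the coefficients as the open problem on the way to true forecasts.

We show that true forecasts are possible without identification, and we find how their optimal accuracy deteriorates with the lead time. The coefficients are assumed to be independent of time and bounded by a known number $M$. Unless stated otherwise, $\beta$ and $r$ are constants, as in the computations of [3, 12]. Our results are the following.

* **Every poll forecasts itself** (Theorems 3.1 and 4.1). In any dimension, away from the two ends of the game, the density extends holomorphically in time to a strip whose width depends only on $M$ and $\Omega$. This gives a linear forecast with a Hölder error estimate. No monotonicity, smallness or initial guess is involved. A variable coefficient $r(x)$ is also allowed in smooth domains, under an a priori bound on $\nabla u$ and $m$.
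* **A converse** (Theorem 5.1). On $\Omega=(-1,1)$, every analytic flow on a torus of any dimension is realized exactly by equilibria. In particular, a periodic function with values in $(0,1)$ is the share of positive sentiments in some game if and only if it is real analytic.
* **The optimal accuracy** (Theorem 6.1). For this share, and for $M$ larger than an absolute constant, the best Hölder exponent decays exponentially with the lead time. The guaranteed forecast horizon is of the exact order $\ln\ln(1/\delta)$. Measuring the whole past of $u$ and $m$ with error $\delta$ does not change this order. Hence no method that first estimates $K$ from such data can improve it.
* **Bad dates are rare** (Theorem 7.1). On $(-1,1)$, if the whole density is recorded, a second model-free rule has error $Ce^{\Lambda t}\delta$ for lead times up to $\ln(1/\delta)$. The number of dates at which it is unavailable is bounded in terms of $M$ and $\delta$ only.

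Earlier work on MFGs with unknown coefficients aims mainly at recovering them. See [16] for data from many equilibria, [13] for linear-quadratic games, and [15, 20] for finite state spaces. We know of no earlier forecast error estimate for (1.1) with an unknown kernel.

Several of our tools are classical. The Hopf–Cole transformation for quadratic MFGs is used in [8]. John [10] observed that positivity can replace an a priori bound for the backward heat equation. Complexification of time is standard for forward parabolic equations. Extrapolation by truncated series, and the exponential loss of digits along a strip, are analyzed by Demanet and Townsend [5] and Trefethen [21].

The lower estimates in [21] concern all bounded analytic functions, so they say nothing about games. Our main task is to show that equilibria with uniformly bounded kernels are just as hard to extrapolate. Realization theorems for other equations appear in [6, 19], and periodic MFG equilibria in [4]. The construction in section 5 appears to be new. Section 7 combines Lorenz's method of analogues [17], the spectral gap argument [7, 18] and the Lasry–Lions identity [14].

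Section 2 states the problem. Section 3 proves analyticity, and section 4 gives the forecasting formula. Section 5 constructs games with prescribed polls. Section 6 proves the two-sided estimate, and section 7 treats the method of analogues. The paper contains no numerical studies.

## 2. Statement of the Problem

Let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain. Let $I=(t_-,t_+)$ be a finite or infinite interval.

**Definition 2.1.** A *game* is a triple $(\beta,r,K)$ of real time-independent coefficients, with $\beta$ constant. An *equilibrium on $I$* is a real solution $(u,m)$ of (1.1) such that $u,m\in W_q^{2,1}(\Omega\times I')$ for all $q<\infty$ and all intervals $I'\Subset I$, and

$$
\partial_\nu u=\partial_\nu m=0\ \text{ on }\partial\Omega\times I,\qquad m\ge0,\qquad \int_\Omega m\,dx=1 .
$$

Nothing is prescribed at $t_\pm$. Thus the initial density and the terminal payoff are arbitrary, and the game may have many equilibria. We fix $M\ge1$ and assume that

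$$
M^{-1}\le\beta\le M,\qquad \|r\|_{L_\infty(\Omega)}\le M,\qquad \|K\|_{L_\infty(\Omega\times\Omega)}\le M. \tag{2.1}
$$

We consider two cases, of which the first is the main one:

* **(A)** $r$ is a constant of either sign.
* **(B)** $\partial\Omega\in C^\infty$, $r\in C^1(\overline\Omega)$, and $|\nabla u|+m\le M$ in $\Omega\times I$.

A *question* is a real measurable function $h$ on $\Omega$ with $|h|\le1$. Its *poll* is

$$
p(t)=\int_\Omega h(x)m(x,t)\,dx .
$$

For $\Omega=(-1,1)$ and $h=\mathbf 1_{(0,1)}$, we call $p$ the *share of positive sentiments*.

**Forecasting Problem.** Let $M$, $\Omega$ and $\delta\in(0,1)$ be given. Assume that $p$ can be measured on $[-1,0]$ with error at most $\delta$. Approximate $p(t)$ for $t>0$ without knowing $\beta,r,K,u,m$ or $h$.

**Remark 2.2.** In [12] the known coefficient $r$ may depend on $t$. This cannot be allowed for an unknown coefficient. If $r$ vanishes for $t\le0$, then a uniform density stays uniform until $t=0$, whatever $K$ and the later values of $r$ may be.

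In sections 3 and 4, $C$ denotes various positive numbers depending only on $M$ and $\Omega$. Below, $\Delta$ is the Neumann Laplacian and $\|\cdot\|$ is the $L_2$ norm, unless another space is indicated.

## 3. Analyticity in Time

**Theorem 3.1.** *There are $\sigma\in(0,1/2]$ and $C$, depending only on $M$ and $\Omega$, with the following property. Assume (2.1) and either (A) or (B). Then, for every equilibrium on $I$, the map $t\mapsto m(\cdot,t)$ has a holomorphic $L_1(\Omega)$-valued extension to*

$$
\{z:\ t_-+2<\operatorname{Re}z<t_+-2,\ |\operatorname{Im}z|<\sigma\},
$$

*and the norm of this extension does not exceed $C$.*

The margin 2 is only a normalization, since rescaling time multiplies $\beta,r,K$ by a common factor. In particular, every poll is real analytic on all of $I$.

In case (A), set

$$
\Phi=e^{-ru/(2\beta)},\qquad \Psi=\frac m\Phi,\qquad V=\frac r{2\beta}\int_\Omega K(x,y)m(y,t)\,dy .
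$$

Then $|V|\le M^3$, and (1.1) becomes $\Phi_t+\beta\Delta\Phi=V\Phi$, $\Psi_t-\beta\Delta\Psi=-V\Psi$. The normalized functions $\phi=\Phi/\int_\Omega\Phi\,dx$ and $\psi=m/\phi$ satisfy the Neumann conditions and

$$
\phi_t+\beta\Delta\phi=\widetilde V\phi,\qquad \psi_t-\beta\Delta\psi=-\widetilde V\psi,\qquad \widetilde V=V-\int_\Omega V\phi\,dx . \tag{3.1}
$$

Since $m=\phi\psi$, the function $V$ is a bounded bilinear map of $(\phi,\psi)\in L_2\times L_2$ into $L_\infty$. Hence the right-hand sides in (3.1) are continuous polynomials on $L_2\times L_2$, with bounds depending only on $M$ and $\Omega$.

**Lemma 3.2.** *In case (A), if $[t-1,t+1]\subset I$, then $C^{-1}\le\phi(x,t),\psi(x,t)\le C$.*

*Proof.* Since $\Phi,\Psi\ge0$, the comparison principle gives

$$
e^{-M^3}e^{\beta\Delta}\Phi(t+1)\le\Phi(t)\le e^{M^3}e^{\beta\Delta}\Phi(t+1).
$$

The same inequalities hold for $\Psi$, with $t-1$ in place of $t+1$. For times in $[M^{-1},M]$, the Neumann heat kernel of a bounded Lipschitz domain lies between two positive constants [1]. Therefore $\max_x\phi\le C\min_x\phi$, and likewise for $\psi$. It remains to use $\int\phi\,dx=\int\phi\psi\,dx=1$. ∎

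The next lemma handles the two opposite directions of time. Each equation is continued into complex time from its own end of a short interval.

**Lemma 3.3.** *Let $X_i,Z_i$, $i=1,2$, be complex Banach spaces, and give $X=X_1\times X_2$ the maximum norm. Let $S_i(z):X_i\to X_i$ and $E_i(z):Z_i\to X_i$ be linear operators, holomorphic for $0<|z|<2$, $|\arg z|<\pi/4$, with*

$$
\|S_i(z)\|\le B,\qquad \|E_i(z)\|\le B|z|^{-3/4}.
$$

*Let $F_i:X\to Z_i$ be continuous polynomials whose norms and Lipschitz constants on the ball of radius $B^2+1$ are at most $B_1$. Suppose that $U\in C([a,b];X)$ has norm at most $B$ and that, for $z\in(a,b)$,*

$$
\begin{aligned}
U_1(z)&=S_1(b-z)U_1(b)+\int_z^bE_1(\zeta-z)F_1(U(\zeta))\,d\zeta,\\
U_2(z)&=S_2(z-a)U_2(a)+\int_a^zE_2(z-\zeta)F_2(U(\zeta))\,d\zeta .
\end{aligned}\tag{3.2}
$$

*If $b-a\le\min(1,(8BB_1)^{-4})$, then $U$ extends holomorphically to the open square with diagonal $[a,b]$, with norm at most $B^2+1$.*

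*Proof.* Freeze $U_1(b)$ and $U_2(a)$. Apply the right-hand side of (3.2) to holomorphic functions on the square that are bounded by $B^2+1$, integrating along straight segments. All arguments of $S_i$ and $E_i$ lie in the sector. Parametrizing the segments by $[0,1]$ shows that the result is holomorphic in $z$.

Since $4BB_1(b-a)^{1/4}\le1/2$, this map preserves the bound $B^2+1$ and is a contraction in the supremum norm. Thus it has a holomorphic fixed point. It is also a contraction on continuous functions on $(a,b)$ with the same bound. Hence the restriction of the fixed point to $(a,b)$ equals $U$. ∎

*Proof of Theorem 3.1.* **Step 1: case (A).** Take $U=(\phi,\psi)$, $X_i=Z_i=L_2$, and

$$
S_i(z)=E_i(z)=e^{z\beta\Delta},\qquad (F_1,F_2)=-\widetilde V\cdot(\phi,\psi).
$$

These operators are contractions for $\operatorname{Re}z\ge0$. Formula (3.2) is Duhamel's formula for (3.1), and Lemma 3.2 bounds $U$.

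**Step 2: case (B).** Let $q=n+1$, and let primes denote conjugate exponents. Take $U=(u,m)$ and

$$
X_1=W^1_{2q},\quad Z_1=L_q,\quad X_2=L_{q'},\quad Z_2=(L_{(2q)'})^n,
$$

$$
F_1=-\tfrac r2\nabla u\cdot\nabla u+\int_\Omega Km\,dy,\qquad F_2=rm\nabla u .
$$

These polynomials are continuous by Hölder's inequality. In a smooth domain, $e^{z\beta\Delta}$ is holomorphic and bounded in our truncated sector on both $W^1_{2q}$ and $L_{q'}$. Its norm from $L_q$ to $W^1_{2q}$ is at most $C|z|^{-1/2-n/(4q)}$; see, e.g., [22]. Let $S_i=E_1=e^{z\beta\Delta}$, and let $E_2$ be the transpose of $-\nabla e^{z\beta\Delta}$. Then (3.2) holds.

Subtract a constant from $u$ so that $\int u(x,b)\,dx=0$. By (1.1), $\frac d{dt}\int u\,dx$ is bounded. Poincaré's inequality therefore bounds $U$ on $[a,b]$.

**Step 3.** In either case, Lemma 3.3 applies on all intervals $[t-\sigma,t+\sigma]$ with $t_-+2<t<t_+-2$, for a single $\sigma=\sigma(M,\Omega)$. If two of the squares meet, their intersection is convex and contains a real interval. Hence the extensions agree. In case (A), we finally use $m=\phi\psi$. ∎

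## 4. The Forecasting Formula

### 4.1. The formula

With $\sigma$ from Theorem 3.1, put

$$
\kappa=\frac\pi{2\sigma},\qquad \zeta(z)=1-e^{-\kappa z},\qquad N=\Big\lceil\tfrac1{17}\log_2\tfrac1\delta\Big\rceil,\qquad t_j=-\frac j{60\kappa N},\quad 0\le j\le3N .
$$

Let $p_j$ be the measured values, so that $|p_j-p(t_j)|\le\delta$. Let $\sum_{k=0}^{3N}\widehat a_k\zeta^k$ be the polynomial that equals $p_j$ at $\zeta_j=\zeta(t_j)$. The forecast is its truncation

$$
\widehat p(t)=\sum_{k=0}^N\widehat a_k\,(1-e^{-\kappa t})^k . \tag{4.1}
$$

It is linear in the data and needs no starting point. By the next theorem, it is globally convergent in the sense of [12, Definition 1.1].

### 4.2. The accuracy of the forecast

**Theorem 4.1.** *Assume (2.1) and either (A) or (B). Let $t\ge0$ and $I\supset(-3,t+3)$. Then, for every equilibrium on $I$ and every question,*

$$
|\widehat p(t)-p(t)|\le Ce^{\kappa t}\,\delta^{\,e^{-\kappa t}/24}. \tag{4.2}
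$$

*If (4.1) is applied to densities measured with error $\delta$ in $L_1(\Omega)$, it forecasts $m(\cdot,t)$ with the same accuracy in $L_1(\Omega)$.*

*Proof.* Let $R=1-e^{-\kappa t}/2\ge1/2$. The inverse map $z=-\kappa^{-1}\ln(1-\zeta)$ sends the disk $|\zeta|\le R$ into $\{-1<\operatorname{Re}z<t+1,\ |\operatorname{Im}z|<\sigma\}$. By Theorem 3.1, $p(z)=f(\zeta)=\sum a_k\zeta^k$, where $|f|\le C$ on this disk.

Let $J=3N$. The nodes lie in $[-1/16,0]$, and $|\zeta_i-\zeta_j|\ge|i-j|/(20J)$. Consider the circle $|\zeta|=1/16$. Hermite's remainder formula, with the contour of radius $1/2$, bounds the error of interpolation with exact data there by $C(2/7)^J$. The noise contributes at most

$$
\delta\sum_{j=0}^J\frac{8^{-J}(20J)^J}{j!\,(J-j)!}=\delta\frac{(5J)^J}{J!}\le14^J\delta .
$$

By Cauchy's inequalities,

$$
\sum_{k=0}^N|\widehat a_k-a_k|\le C\,16^N\big((2/7)^{3N}+14^{3N}\delta\big)\le C\big(2^{-N}+2^{16N}\delta\big)\le C\delta^{1/17}.
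$$

Next, $|a_k|\le CR^{-k}$ and $0\le\zeta(t)/R\le1-e^{-\kappa t}/2$. Therefore

$$
\sum_{k>N}|a_k|\zeta(t)^k\le Ce^{\kappa t}\exp(-Ne^{-\kappa t}/2).
$$

Since $N/2\ge\ln(1/\delta)/24$, we obtain (4.2). Every step remains valid for $L_1$-valued functions. ∎

## 5. Games with Prescribed Polls

### 5.1. The realization theorem

In this section $\Omega=(-1,1)$, $\beta=1$ and $r=-1$, as in the numerical tests of [12]. Functions of $\theta=(\theta_1,\dots,\theta_d)$ are $2\pi$-periodic in each variable. Denote

$$
\mathcal T_a=\{\theta\in\mathbb C^d:\ \max_l|\operatorname{Im}\theta_l|<a\},\qquad \mu(\theta)=a-\max_l|\operatorname{Im}\theta_l| .
$$

For $j\in\mathbb Z^d$, let $|j|=\sum_l|j_l|$.

Let $f:\mathbb R^d\to\mathbb R^d$ and $P:\mathbb R^d\to(0,1)$ be real analytic and periodic. Then there are $a\in(0,1]$ and $b,B>0$ such that

$$
f,P\text{ are holomorphic in }\mathcal T_{2a},\qquad |f|\le B\text{ in }\mathcal T_{2a},\qquad b\le\operatorname{Re}P\le1-b\text{ in }\mathcal T_a. \tag{5.1}
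$$

**Theorem 5.1.** *Assume (5.1). There are a real $C^3$ function $Y(x,\theta)$ with $Y_x>0$, independent of $f$, and a real kernel $K$ with $\|K\|_{L_\infty}\le C(d,a,b,P,B)$, such that the following holds. For every real solution of $\dot\theta=f(\theta)$, the pair*

$$
m(x,t)=Y_x(x,\theta(t)),\qquad u(x,t)=\int_{-1}^x\frac{Y_{xx}-\dot\theta(t)\cdot\nabla_\theta Y}{Y_x}(y,\theta(t))\,dy \tag{5.2}
$$

*is an equilibrium on $\mathbb R$ of the game $(1,-1,K)$. Its share of positive sentiments is $P(\theta(t))$.*

**Corollary 5.2.** *A periodic function on $\mathbb R$ is the share of positive sentiments of an equilibrium of some game with constant $\beta>0$, constant $r$ and bounded $K$ if and only if it is real analytic and takes values in $(0,1)$.*

*Proof.* Necessity follows from Theorem 3.1 and Lemma 3.2. For sufficiency, take $d=1$ and a constant $f$ in Theorem 5.1. ∎

### 5.2. The idea of the construction

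Once $m$ is prescribed, the second equation of (1.1) dictates $u_x$, and the first dictates the payoff $\int Km\,dy$. This payoff must be a bounded linear function of $m$, although it contains two more derivatives than $m$ does.

The way out is that these derivatives are divided by $m$. If $m$ has a pole of high order at complex $\theta$ and no zeros, then the payoff grows only like a double pole. The harmonics $e^{ij\cdot\theta}$ are then much stronger in the density than in the payoff.

We create such poles by $d$ traveling waves in disjoint subintervals. We then attach each harmonic to its own spatial frequency, so that a kernel can extract it from the density.

### 5.3. The construction

**Lemma 5.3.** *Let $d\ge1$ and $a\in(0,1]$. There is a $C^3$ function $X(x,\theta)$ on $[-1,1]\times\mathcal T_a$ which is holomorphic and periodic in $\theta$, real for real $\theta$, and equal to $x$ for $x$ outside a fixed compact subset of $(1/2,1)$. It has the following properties, with $C=C(d,a)$.*

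1. *$X_x\ne0$, and all derivatives in $(x,\theta)$ satisfy*

$$
|\partial^\alpha X|\le C\mu(\theta)^{1-|\alpha|}|X_x|,\qquad 1\le|\alpha|\le3. \tag{5.3}
$$

2. *For each $j\in\mathbb Z^d\setminus\{0\}$ there is a complex function $h_j$, supported in $(1/2,1)$, such that for all real $\theta$*

$$
\int_{-1}^1h_j(x)X_x(x,\theta)\,dx=e^{ij\cdot\theta},\qquad \|h_j\|_{L_\infty}\le C|j|^{-d-3}e^{a|j|}. \tag{5.4}
$$

*Proof.* Put $s=5d+7$. In this proof, $c$ and $C$ are positive numbers depending only on $d$ and $a$.

**Step 1: the wave profile.** For $0\le\rho\le e^{-a}$ and $|\operatorname{Im}z|<a$, let

$$
D=(1-\rho e^{iz})(1-\rho e^{-iz}),\qquad \Gamma=\gamma(\rho)D^{-s},\qquad Q(\rho,z)=\int_0^z(\Gamma(\rho,z')-1)\,dz' .
$$

The smooth positive factor $\gamma$ is chosen so that $\Gamma$ has mean 1 over a real period. Thus $Q$ is periodic in $z$, real for real $z$, and $Q(0,z)=0$. Also,

$$
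c\,(a-|\operatorname{Im}z|)\le|D|\le4 . \tag{5.5}
$$

We claim that the derivatives in $(\rho,z)$ satisfy

$$
|\partial^\alpha Q|\le C|D|^{1-s-|\alpha|},\qquad 1\le|\alpha|\le3. \tag{5.6}
$$

Since $|\partial^\alpha\Gamma|\le C|D|^{-s-|\alpha|}$, this is clear for derivatives containing $\partial_z$.

For $\partial_\rho^kQ$ we may assume that $|\operatorname{Re}z|\le\pi$ and $\operatorname{Im}z\ge0$. Integrate $\partial_\rho^k\Gamma$ from $0$ to $\operatorname{Re}z$, and then vertically. The first integral is bounded. At the point $z'=z-i\tau$, where $0\le\tau\le\operatorname{Im}z$, the first factor of $D$ has modulus at least $1-e^{-a}$. The second factor is $1-e^{-\tau}\xi$, where $\xi=\rho e^{-iz}$ and $|\xi|<1$. We have

$$
|1-e^{-\tau}\xi|\ge1-e^{-\tau},\qquad |1-\xi|\le|1-e^{-\tau}\xi|+1-e^{-\tau}\le2|1-e^{-\tau}\xi| .
$$

Hence $|D(\rho,z')|\ge c\,(|D(\rho,z)|+\tau)$. Integration in $\tau$ gives (5.6).

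**Step 2: confining the waves.** Choose functions $\chi_1,\dots,\chi_d\in C_c^\infty(1/2,1)$ with disjoint supports and values in $[0,1]$, such that $\chi_l=1$ on an open interval $I_l$. Choose real functions $\eta_l\in C_c^\infty(I_l)$, each equal to 1 on a smaller interval. Define

$$
X^0=x+\frac1N\sum_{l=1}^dQ\big(e^{-a}\chi_l(x),\,\theta_l+Nx\big).
$$

On the support of $\chi_l$,

$$
X^0_x=\Gamma+N^{-1}e^{-a}\chi_l'\,Q_\rho ,
$$

and $|Q_\rho|\le C|\Gamma|$ by (5.6). Fix $N=N(d,a)$ so large that $|X^0_x|\ge|\Gamma|/2$ there, and that each $\eta_l$ equals 1 on an interval $J_l$ of length $4\pi/N$. Outside the supports, $X^0=x$. By (5.5), (5.6) and the chain rule, $X^0$ satisfies (5.3).

**Step 3: adding all harmonics.** For $j\neq0$, let $l=l(j)$ be the first index at which $|j_l|$ is maximal, and put $k=k(j)=j_l$. Let $\mathcal J$ be the set of those $j$ for which $k>0$. It contains exactly one of each pair $\pm j$, and $k\ge|j|/d$ on $\mathcal J$.

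Enumerate $\mathcal J$ by nondecreasing $|j|$. Choose successively the smallest numbers $\lambda_j\in\{1/2,3/2,\dots\}$ such that each interval $[\lambda_j,\lambda_j+sk(j)]$ lies strictly to the right of the preceding ones. Then $\lambda_j\le C|j|^{d+1}$. With $\xi=e^{-a+i(\theta_l+Nx)}$, set

$$
Z_j(x,\theta)=e^{i\lambda_jNx}\,(1+\xi+\dots+\xi^k)^s\prod_{l'\ne l}e^{-a|j_{l'}|+ij_{l'}\theta_{l'}},\qquad Z_j^*(x,\theta)=\overline{Z_j(x,\overline\theta)} .
$$

In $\mathcal T_a$ we have $|\xi|<1$, and the product over $l'$ has modulus at most 1. Multiplication by $1-\xi$ shows that

$$
\big|(\xi\partial_\xi)^q(1+\xi+\dots+\xi^k)\big|\le\frac{2k^q}{|1-\xi|},\qquad q=0,1,2,3 .
$$

On $I_l$ we have $X^0_x=\Gamma$ and $|D|\le2|1-\xi|$. Therefore, for $x\in I_l$ and $|\alpha|\le3$,

$$
|\partial^\alpha Z_j|\le C|j|^{3d+3}|1-\xi|^{-s}\le C|j|^{3d+3}|X^0_x| .
$$

By conjugation, the last bound also holds for $Z_j^*$. Define

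$$
X=X^0+\varepsilon\sum_{j\in\mathcal J}|j|^{-4d-4}\,\eta_{l(j)}(x)\,(Z_j+Z_j^*).
$$

Since $\sum_{j\ne0}|j|^{-d-1}<\infty$, the series converges locally uniformly together with its derivatives of order at most 3. For these derivatives, $|\partial^\alpha(X-X^0)|\le C\varepsilon|X^0_x|$. Fix $\varepsilon>0$ so small that $|X_x|\ge|X_x^0|/2$. Property 1 follows.

**Step 4: extracting a harmonic.** Let $j\in\mathcal J$ and $l=l(j)$. The functions $e^{i\lambda Nx}$, $\lambda\in\frac12\mathbb Z$, are orthogonal on $J_l$. On this interval:

* $X^0_x$ contains only integer frequencies $\lambda$;
* each $Z^*_{j'}$ contains only negative frequencies;
* each $Z_{j'}$ contains only frequencies in $[\lambda_{j'},\lambda_{j'}+sk(j')]$.

Thus the frequency $\lambda_j+k$ enters $X_x$ only through $Z_j$. The coefficient of $\xi^k$ in $(1+\dots+\xi^k)^s$ is the same as in $(1-\xi)^{-s}$. Hence the Fourier coefficient of $X_x$ at this frequency is $c_je^{ij\cdot\theta}$, where

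$$
c_j=i\varepsilon N(\lambda_j+k)\,|j|^{-4d-4}\binom{k+s-1}{s-1}e^{-a|j|}.
$$

In particular, $|c_j|\ge c|j|^{s-4d-4}e^{-a|j|}=c|j|^{d+3}e^{-a|j|}$. Now (5.4) holds with

$$
h_j=\frac N{4\pi c_j}\,e^{-i(\lambda_j+k)Nx}\,\mathbf 1_{J_l},\qquad h_{-j}=\overline{h_j}. \qquad∎
$$

*Proof of Theorem 5.1.* **Step 1: the density.** Let $H$ be smooth and nondecreasing, with $H=0$ for $x\le0$ and $H=1$ for $x\ge1/2$. Put

$$
Y=b(1+X)+(1-b-P(\theta))\,H(x+\tfrac12)+(P(\theta)-b)\,H(x).
$$

At $x=-1,0,1$, this function equals $0$, $1-P$ and $1$, respectively. Near $x=\pm1$ it is affine in $x$ and independent of $\theta$.

Let $\theta\in\mathcal T_a$. For $x\le1/2$, the derivatives of $Y$ of order at most 3 are bounded, and $\operatorname{Re}Y_x\ge b$. For $x\ge1/2$, we have $Y=bX+1-b$. Thus $Y_x\ne0$, and $Y$ satisfies (5.3). For real $\theta$, the function $Y_x$ is real and equals $b$ near $x=-1$, so it is positive. It is a probability density, and its integral over $(0,1)$ is $P(\theta)$.

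**Step 2: the payoff.** Let

$$
w=\frac{Y_{xx}-f\cdot\nabla_\theta Y}{Y_x},\qquad \mathcal V=-f\cdot\nabla_\theta\int_{-1}^xw\,dy-w_x-\frac{w^2}2 .
$$

Along a solution of $\dot\theta=f(\theta)$ we have $Y_t-Y_{xx}+Y_xw=0$. Differentiation in $x$ shows that the pair (5.2) satisfies the second equation of (1.1). The Neumann conditions hold since $w=Y_{xx}=0$ near $\pm1$. The first equation of (1.1) holds provided that

$$
\int_{-1}^1K(x,y)\,Y_x(y,\theta)\,dy=\mathcal V(x,\theta)\quad\text{for all real }\theta. \tag{5.7}
$$

**Step 3: the kernel.** By (5.1) and (5.3), we have $|w|\le C\mu^{-1}$, and the first derivatives of $w$ are bounded by $C\mu^{-2}$. Here and below $C=C(d,a,b,P,B)$. Hence $\mathcal V$ is holomorphic in $\theta\in\mathcal T_a$, and $|\mathcal V|\le C\mu^{-2}$.

Write $\mathcal V=\sum_j\mathcal V_j(x)e^{ij\cdot\theta}$. For $j\neq0$, compute $\mathcal V_j$ on the shifted torus $\operatorname{Im}\theta_l=-a(1-1/|j|)\operatorname{sgn}j_l$, where $\mu=a/|j|$. This gives

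$$
|\mathcal V_j(x)|\le C|j|^2e^{-a|j|}.
$$

Define

$$
K(x,y)=\mathcal V_0(x)+\frac1b\operatorname{Re}\sum_{j\ne0}\mathcal V_j(x)h_j(y).
$$

By (5.4), the terms of the series are bounded by $C|j|^{-d-1}$. Hence the series converges uniformly, and $|K|\le C$. Since $Y_x=bX_x$ on the supports of the $h_j$, (5.4) also gives (5.7). ∎

## 6. The Optimal Accuracy of Forecasts

Let $\Omega=(-1,1)$, and let $p$ be the share of positive sentiments. Consider all equilibria on $\mathbb R$ of all games satisfying (2.1) and (A). We compare two kinds of data.

* *Poll data:* a function that differs from $p$ by at most $\delta$ on $[-1,0]$.
* *Complete data:* the exact values of $\beta$ and $r$, and functions that differ from $p,m,u,u_x$ by at most $\delta$, at all points and all times in $(-\infty,0]$.

A forecast of $p(t)$ is an arbitrary map from the data to $\mathbb R$. Its error is the supremum of its deviation from $p(t)$, over all these equilibria and all admissible data. Let $E_{\rm poll}(t,\delta)$ and $E_{\rm all}(t,\delta)$ be the infima of this error over all forecasts that use the first and the second kind of data, respectively.

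**Theorem 6.1 (the main result).** *There are absolute constants $M_0,C_0\ge1$ such that, for all $M\ge M_0$, $t\ge0$ and $\delta\in(0,1)$,*

$$
\frac16\Big(\frac\delta{C_0}\Big)^{C_0e^{-t/7}}\le E_{\rm all}(t,\delta)\le E_{\rm poll}(t,\delta)\le C(M)\,\delta^{\,e^{-2\kappa t}/24}. \tag{6.1}
$$

*Consequently, for each tolerance $\eta\in(0,1/6)$ there is $C_1=C_1(M,\eta)$ such that, for $\delta<1/e$, both errors are*

$$
\text{at most }\eta\ \text{ if }\ t\le\frac1{2\kappa}\ln\ln\frac1\delta-C_1,\qquad \text{greater than }\eta\ \text{ if }\ t\ge7\ln\ln\frac1\delta+C_1 .
$$

*Proof.* **Step 1: the upper estimate.** The middle inequality is obvious. Also, $E_{\rm poll}\le\min(1,A)$, where $A$ is the right-hand side of (4.2). With $\vartheta=e^{-\kappa t}$ we have $\min(1,A)\le A^\vartheta$, and $(Ce^{\kappa t})^\vartheta$ is bounded in $t$. This proves the last inequality.

In the rest of the proof, all constants are absolute. Fix the lead time $t$ and a number $\epsilon\in(0,1)$. The running time is denoted by $\tau$. Assume first that $t\ge7$, and put $L=\lfloor t/7\rfloor$.

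**Step 2: a hidden signal.** Let

$$
\omega(s)=2\sum_{l\in\mathbb Z}\frac1{\cosh(s/2-\pi Ll)},\qquad g(s)=\epsilon^{\omega(s)} .
$$

In the strip $|\operatorname{Im}s|<\pi$, every term of $\omega$ has a positive real part. Hence $g$ is holomorphic and $2\pi L$-periodic there, and $|g|\le1$. On the real axis, $g>0$. Moreover, $\omega\ge1$ on $[0,1]$, and $\omega\le Ce^{-\pi L/2}$ on $[\pi L-1,\pi L]$. Thus

$$
g\le\epsilon\ \text{ on }[0,1],\qquad g\ge\epsilon^{Ce^{-t/7}}\ \text{ on }[\pi L-1,\pi L]. \tag{6.2}
$$

We transfer $g$ to a torus of fixed size. Write $g=\sum_kg_ke^{iks/L}$, so that $|g_k|\le e^{-3|k|/L}$. Let $k'$ be $k/L$ rounded toward zero, and let $k''=k-Lk'$. Then $|k'|\le|k|/L$ and $|k''|\le L$. The function

$$
G(\theta_1,\theta_2)=e^{-3L}\sum_{k\in\mathbb Z}g_k\,e^{i(k'\theta_1+k''\theta_2)}
$$

is real for real arguments, and $G(s,s/L)=e^{-3L}g(s)$. In $\mathcal T_2$,

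$$
|G|\le e^{-L}\sum_ke^{-|k|/L}\le(1+2L)e^{-L}\le2 .
$$

**Step 3: two flows.** Take $d=4$ and

$$
f^\pm=\Big(\sin^2\theta_3,\ \ \frac{\sin^2\theta_3}L,\ \ \sin\theta_3\cos\theta_3,\ \ \sin\theta_4\cos\theta_4\pm G(\theta_1,\theta_2)\sin^2\theta_3\cos^2\theta_4\Big).
$$

Both fields are bounded in $\mathcal T_2$ independently of $L$ and $\epsilon$. The third variable makes the motion start from rest in the infinite past. The fourth amplifies the signal. Put

$$
s(\tau)=\tfrac12\ln(1+e^{2\tau}),\qquad y(\tau)=e^{-3L}\int_{-\infty}^\tau e^{\tau-\tau'}g(s(\tau'))\,\dot s(\tau')\,d\tau' .
$$

Then $\dot s=\sin^2(\arctan e^\tau)$ and $\dot y=y+\dot s\,G(s,s/L)$. Therefore

$$
\theta^\pm(\tau)=\big(s,\ s/L,\ \arctan e^\tau,\ \pm\arctan y\big)
$$

solves $\dot\theta=f^\pm(\theta)$.

For $\tau\le0$ we have $0<s<1$ and $\dot s\le e^{2\tau}$. By (6.2),

$$
0\le y\le\epsilon,\qquad 0\le\dot y\le2\epsilon\qquad\text{for all }\tau\le0. \tag{6.3}
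$$

On the other hand, $s(\tau)\ge\tau$ and $t\ge7L>(3+\pi)L$. Hence

$$
y(t)\ge e^{t-3L}\int_{\pi L-1}^{\pi L}e^{-s}g(s)\,ds\ge\epsilon^{Ce^{-t/7}}. \tag{6.4}
$$

If $t<7$, take instead $L=1$, $G=0$ and $y=\epsilon e^\tau$. Then (6.3) holds, and $y(t)\ge\epsilon\ge\epsilon^{Ce^{-t/7}}$ for $C\ge e$.

**Step 4: two games.** Apply Theorem 5.1 to $f^\pm$, with

$$
P=\tfrac12+\tfrac14\sin\theta_4,\qquad a=1,\qquad b=\tfrac1{10}.
$$

We obtain kernels $K^\pm$, bounded by an absolute constant $M_0$, and equilibria $(u^\pm,m^\pm)$ generated by $\theta^\pm$. The function $Y$ is the same for both games and does not depend on $t$ or $\epsilon$. By (5.2), the quantities $p,m,u,u_x$ are fixed Lipschitz functions of $(\theta,\dot\theta)$ for bounded $\dot\theta$. By (6.3), their values in the two games differ by at most $C_2\epsilon$ for all $\tau\le0$, where $C_2\ge1$.

Choose $\epsilon=\delta/C_2$. The exact past of the first equilibrium is then admissible as complete data for both. Any forecast errs for one of them by at least

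$$
\frac{p^+(t)-p^-(t)}2=\frac{y(t)}{4\sqrt{1+y(t)^2}}\ge\frac16\min(y(t),1).
$$

Together with (6.4), this proves the first inequality in (6.1). The statement about the tolerance $\eta$ follows from (6.1) by taking logarithms twice. ∎

**Remark 6.2.** The rates $1/7$ and $2\kappa$ in (6.1) do not coincide. The theorem determines the order of the horizon, but not its leading constant. The lower estimate is proved for the class $K\in L_\infty$ of [12], and we do not claim it for smaller classes of kernels.

## 7. Lipschitz Accuracy at Most Dates

Theorem 6.1 describes the worst date at which a forecast may be requested. We now show that a forecaster who keeps all past densities meets such dates only a bounded number of times.

Let $\Omega=(-1,1)$, and assume (2.1) and (A). Let $(u,m)$ be an equilibrium on $(0,T)$, where $T\le\infty$. Suppose that the record $m^\delta$ satisfies $\|m^\delta(t)-m(t)\|\le\delta$ for all $t$.

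Given an integer $\ell\ge1$, call the integers in $[\ell+3,T-\ell-3]$ *dates*. A date $k'\le k-\ell$ is an *analogue* of the date $k$ if

$$
\|m^\delta(k+t)-m^\delta(k'+t)\|\le3\delta\quad\text{for all }t\in[-1,0].
$$

In this case we forecast $m(k+t)$ by $m^\delta(k'+t)$ for $0\le t\le\ell$. This rule uses only the record up to time $k$.

**Theorem 7.1.** *There are numbers $C\ge1$, $\Lambda$ and $D$, depending only on $M$, such that the following holds with $\ell=\lceil\ln(C/\delta)\rceil$.*

1. *If $k'$ is an analogue of $k$, then $\|m^\delta(k'+t)-m(k+t)\|\le Ce^{\Lambda t}\delta$ for $0\le t\le\ell$.*
2. *At most $C\ell\,\delta^{-D}$ dates have no analogue, whatever $T$ is.*

*Proof.* Let $U=(\phi,\psi)$. For two dates $k,k'$, let the subscripts 1 and 2 denote time shifts by $k$ and $k'$. Put $W=U_1-U_2$. By (3.1) and Lemma 3.2,

$$
\|W'-\mathcal AW\|\le L_0\|W\|\quad\text{for }|t|\le\ell+1,\qquad \mathcal A=\operatorname{diag}(-\beta\Delta,\beta\Delta),
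$$

where $L_0=L_0(M)\ge1$.

**Step 1: finitely many modes control $W$.** The operator $\mathcal A$ is self-adjoint, with eigenvalues $\pm\beta(\pi j/2)^2$, $j\ge0$. Choose $j_0=j_0(M)$ so that the gap between the positive eigenvalues with indices $j_0$ and $j_0+1$ has half-width $\gamma\ge6L_0$. Its midpoint $\lambda$ satisfies $1\le\lambda\le\Lambda(M)$.

Let $\Pi,\Pi_+,\Pi_-$ be the spectral projections for $(-\lambda,\lambda)$, $(\lambda,\infty)$ and $(-\infty,-\lambda)$. The rank of $\Pi$ is $D=2j_0+2$. Fix $t_0\in[-1,0]$, and let

$$
A=\max_{|t|\le\ell}e^{-\lambda|t|}\|W(t_0+t)\| .
$$

Apply Duhamel's formula to $\Pi W$ starting from $t_0$, and to $\Pi_\pm W$ starting from $t_0\pm\ell$. Over a time span $\tau$, the three propagators have norms at most $e^{(\lambda-\gamma)\tau}$, $e^{-(\lambda+\gamma)\tau}$ and $e^{-(\lambda+\gamma)\tau}$. Since $W$ is bounded, we obtain

$$
e^{-\lambda|t|}\|\Pi W(t_0+t)\|\le\|\Pi W(t_0)\|+\frac{L_0A}\gamma,\qquad e^{-\lambda|t|}\|\Pi_\pm W(t_0+t)\|\le Ce^{-\lambda\ell}+\frac{L_0A}\gamma .
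$$

Add these inequalities and use $3L_0/\gamma\le1/2$. This gives

$$
\|W(t_0+t)\|\le Ce^{\Lambda|t|}\big(\|\Pi W(t_0)\|+e^{-\ell}\big),\qquad |t|\le\ell. \tag{7.1}
$$

**Step 2: the density controls $W$.** Put $\overline m=m_1-m_2$, $v_i=\ln\phi_i$, $\overline v=v_1-v_2$, and

$$
\eta=\max_{[-1,0]}\|\overline m\|,\qquad A_0=\max_{[-1,0]}\|W\| .
$$

By Lemma 3.2, $\|W\|$ is comparable to $\|\overline v\|+\|\overline m\|$. Each pair $(v_i,m_i)$ satisfies

$$
v_t+\beta v_{xx}+\beta v_x^2=\widetilde V,\qquad m_t-\beta m_{xx}+2\beta(mv_x)_x=0 .
$$

Since $\int\overline m\,dx=0$, integration by parts gives the Lasry–Lions identity

$$
\frac d{dt}\int_\Omega\overline v\,\overline m\,dx=\beta\int_\Omega(m_1+m_2)\,\overline v_x^{\,2}\,dx+\int_\Omega(V_1-V_2)\,\overline m\,dx .
$$

The last term is at most $C\|\overline m\|^2$ in modulus, and the densities are bounded below. Integrating over $[-1,0]$, we find $t_0\in[-1,0]$ such that

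$$
\|\overline v_x(t_0)\|^2\le C\eta(A_0+\eta).
$$

The function $\overline v(\cdot,t_0)$ has a zero, because $\int\phi_1\,dx=\int\phi_2\,dx$. Hence $\|\overline v(t_0)\|\le C\|\overline v_x(t_0)\|$. Now (7.1) yields $A_0\le C(\sqrt{\eta A_0}+\eta+e^{-\ell})$, and therefore

$$
A_0\le C(\eta+e^{-\ell}). \tag{7.2}
$$

If $k'$ is an analogue of $k$, then $\eta\le5\delta$. Also $e^{-\ell}\le\delta$. The first assertion follows from (7.2) and from (7.1) with $t_0=0$.

**Step 3: counting.** By (7.1), any two dates satisfy

$$
\eta\le C_3\big(\|\Pi U(k)-\Pi U(k')\|+e^{-\ell}\big).
$$

Take the constant in the definition of $\ell$ to be at least $2C_3$. The points $\Pi U(k)$ lie in a $D$-dimensional ball of radius depending only on $M$. Divide this ball into at most $C\delta^{-D}$ cells of diameter at most $\delta/(2C_3)$.

If two dates fall in the same cell, then $\eta\le\delta$, so their records over the preceding unit of time differ by at most $3\delta$. Thus the earliest date in a cell is an analogue of every date in that cell which comes at least $\ell$ later. Each cell therefore contains at most $\ell$ dates without an analogue. ∎
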